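# Optimal Deterministic U-Calibration: When Can Follow-the-Leader Be Beaten?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online U-calibration for *deterministic* forecasters, who predict distributions over $K$ outcomes for $T$ rounds and must have low regret for all bounded $G$-Lipschitz proper losses at once. Luo, Senapati and Sharan (2024) showed that Follow-the-Leader (FTL) has error $O(G\log T)$. For $G\gg\sqrt T$ this is far above the $O(\sqrt{KT})$ expected regret that randomization gives for every loss. We ask whether FTL or determinism is to blame, and find three different answers.

With two outcomes and $G\ge\sqrt T$, the optimal deterministic error is $\Theta(\min\{T,\sqrt{T\log(2+G^2/T)}\})$. With three outcomes it is $\tilde\Theta((GT)^{1/3})$ for $\sqrt T\le G\le T$. With four or more it is $\tilde\Theta(G)$ for all $G\le T^{3/4}$, so FTL is optimal up to logarithmic factors. Moreover, for every $\gamma<1$, the bound $O(G\log T)$ is tight up to a constant for all $G\le T^\gamma$ once $K$ exceeds a constant depending on $\gamma$. No single loss can witness these lower bounds. We obtain them from a martingale of convex functions driven by nested random walks.

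## 1 Introduction

We consider sequential forecasting of an outcome with $K$ possible values. In round $t=1,\dots,T$, a forecaster announces a distribution $p_t$ in the simplex $\Delta_K$ and then observes an adversarial outcome $y_t\in\{e_1,\dots,e_K\}$. Her regret for a loss $\ell$ is
$$\mathrm{Reg}_\ell=\sum_{t=1}^T\ell(p_t,y_t)-\min_{p\in\Delta_K}\sum_{t=1}^T\ell(p,y_t).$$
Each user who best responds to the forecasts induces a proper loss, and the forecaster usually does not know which one. *U-calibration* (Kleinberg et al., 2023) therefore asks for low regret over a whole class of proper losses.

Luo et al. (2024) analyze two forecasters for this problem. The first is randomized and has expected regret $O(\sqrt{KT})$ for every bounded proper loss. The second is FTL, which reports the empirical frequencies. It has regret at most $2+2G\log T$ on the class $\mathcal L_G$ of bounded $G$-Lipschitz proper losses. They complement this with an $\Omega(\log T)$ lower bound, which does not address the dependence on $G$.

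A deterministic guarantee has real advantages. It holds surely, for all losses at once, and it remains valid when the outcome can react to the published forecast. Some continuity of the loss is necessary for such a guarantee, and $G$ measures how sharply a user may respond to a small change in the forecast. The dependence on $G$ thus decides which users can be served without randomness.

If the loss is known, determinism is free: any single loss in $\mathcal L_G$ admits a deterministic forecaster with regret $O(\sqrt{KT})$, however large $G$ is (Remark 1). This leads to our question: *how well can one deterministic forecaster serve all of $\mathcal L_G$, and can it do better than FTL?*

### 1.1 Contributions and Technical Overview

Let $\mathsf{Det}_K(G,T)$ be the minimax U-calibration error of deterministic forecasters on $\mathcal L_G$. The table gives its order for fixed $K$, up to logarithmic factors.

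| | $1\le G\le\sqrt T$ | $\sqrt T\le G\le T^{3/4}$ | $T^{3/4}\le G\le T$ |
|---|---|---|---|
| $K=2$ | $G$ | $\sqrt T$ | $\sqrt T$ |
| $K=3$ | $G$ | $(GT)^{1/3}$ | $(GT)^{1/3}$ |
| $K\ge4$ | $G$ | $G$ | $G$ if $G\le T^{1-1/(2\lfloor K/2\rfloor)}$; open otherwise |

First, we show that FTL is optimal well beyond $G=\sqrt T$.

- In Section 3.1, we reduce lower bounds to constructing a martingale of convex functions whose near-stationary points cannot be predicted.
- In Section 3.2, we construct such a martingale. A random walk moves the minimizer, and a smaller independent copy of the construction is planted at each new site it visits. This gives $\tilde\Omega(G)$ for $K\ge4$ and $G\le T^{3/4}$, and the sharp bound $\Omega(G\log T)$ for $K\ge5$ and $G\le T^{3/4-\epsilon}$. Deeper nesting pushes the exponent $3/4$ towards $1$.

Second, we beat FTL in the two cases where there is no room for a planar walk.

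- In Section 4.1, we give a forecaster that averages the empirical frequencies with a defensive forecast. The averaging creates a negative term in the regret, which localizes the analysis.
- In Section 4.2, we determine $\mathsf{Det}_2(G,T)$ up to universal constants for all $G$ and $T$.
- In Section 4.3, we prove the rate $(GT)^{1/3}$ for three outcomes. Here the best deterministic forecaster is polynomially better than FTL's bound and polynomially worse than the randomized one. The main ingredient is a localized entropy bound for gradients of planar convex functions.

### 1.2 Related Work

Recent work seeks one randomized forecaster that adapts to the difficulty of each proper loss (Frongillo et al., 2026a,b; Dewasurendra, 2026). Fichtl et al. (2026) and Foster and Hart (2026) study FTL and its regularized variants for Lipschitz and other proper losses, in connection with calibeating. To our knowledge, $O(G\log T)$ was the best deterministic multiclass bound for $\mathcal L_G$. Lower bounds based on a single loss, such as those of Luo et al. (2024) and Frongillo et al. (2026b), cannot exceed $O(\sqrt{KT})$ on this class.

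In the contextual setting, Liu et al. (2026) prove polynomial lower bounds for Lipschitz proper losses that apply to randomized forecasters too. Noarov and Roth (2026) show that in batch omniprediction, deterministic predictors can match randomized rates up to logarithmic factors.

Our algorithm uses defensive forecasting (Levin, 1976; Vovk et al., 2005; Chernov et al., 2010), which is closely related to deterministic weak calibration (Kakade and Foster, 2008). For two outcomes, combining it with the threshold decomposition of proper losses (Kleinberg et al., 2023; Okoroafor et al., 2025) gives $O(\sqrt{T\log(GT)})$ in a routine way. Our contribution there is the exact rate. For three outcomes we also use chaining with an offset (Rakhlin and Sridharan, 2014; Gaillard and Gerchinovitz, 2015) and smooth convex interpolation (Taylor et al., 2017).

Our lower bounds borrow three ideas. Perturbing a quadratic by disjoint bumps is standard in entropy bounds for convex functions (Bronshtein, 1976). Random walks have been used to hide local minima and nonconvex stationary points (Aldous, 1983; Bubeck and Mikulincer, 2020). Foster et al. (2019) connect small gradients to noisy binary search, and our binary lower bound adapts their idea.

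## 2 Preliminaries

**Notation:** Throughout, $K\ge2$, $T\ge2$ and $G\ge1$. The norm $\|\cdot\|$ is Euclidean, or the operator norm for matrices. Constants $c,C$ and those hidden in $O,\Omega,\Theta$ depend only on $K$ unless stated otherwise. A tilde hides powers of $\log T$.

**Proper Losses:** We extend a loss linearly in its second argument, $\ell(p,q)=\sum_iq_i\ell(p,e_i)$. It is *proper* if $\ell(q,q)\le\ell(p,q)$ for all $p,q\in\Delta_K$. In particular, the mean $\beta_t=\frac1t\sum_{s\le t}y_s$ is a best fixed forecast for the first $t$ rounds. The class $\mathcal L_G$ consists of the proper losses with values in $[-1,1]$ such that $|\ell(p,e_i)-\ell(p',e_i)|\le G\|p-p'\|$ for all $p,p',i$.

**Problem Setting:** A deterministic forecaster knows $K,G,T$ and chooses $p_t$ as a function of $y_1,\dots,y_{t-1}$. We define
$$\mathsf{Det}_K(G,T)=\inf_{\text{deterministic forecasters}}\ \max_{y_1,\dots,y_T}\ \sup_{\ell\in\mathcal L_G}\mathrm{Reg}_\ell .$$
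This is nondecreasing in $G$, and rescaling the loss gives $\mathsf{Det}_K(aG,T)\le a\,\mathsf{Det}_K(G,T)$ for $a\ge1$. It is also nondecreasing in $T$. Indeed, properness provides an outcome $y$ with $\ell(p_{T+1},y)\ge\ell(\beta_T,y)$, and appending $y$ does not reduce the regret.

**Follow-the-Leader:** Whatever the earlier forecasts were, playing $p_t=\beta_{t-1}$ increases the regret for $\ell\in\mathcal L_G$ by at most
$$\ell(\beta_{t-1},y_t)-\ell(\beta_t,y_t)\le 2G/t. \tag{1}$$
Summing gives the bound $\mathsf{Det}_K(G,T)\le2+2G\log T$ of Luo et al. (2024, Theorem 3).

## 3 Optimality of Follow-the-Leader

In this section, we prove the following lower bounds.

**Theorem 1.** *Let $L\ge0$ be an integer and $\gamma_L=\frac{2L+1}{2L+2}$.*

*(a) If $K\ge3L+2$ and $T\ge2G^{1/\gamma_L}$, then $\mathsf{Det}_K(G,T)=\Omega\big(G\log(T/G^{1/\gamma_L})\big)$.*

*(b) If $K\ge2L+2$ and $G\le T^{\gamma_L}$, then $\mathsf{Det}_K(G,T)=\Omega\big(G/\log^LT\big)$.*

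*(c) If $K=2L+3$ and $T^{\gamma_L}\le G\le T$, then $\mathsf{Det}_K(G,T)=\Omega\big(G^{1/K}T^{1-2/K}/\log^LT\big)$.*

Together with the FTL bound and monotonicity in $G$, this gives the following.

**Corollary 1.** *If $K\ge4$ and $G\le T^{1-1/(2\lfloor K/2\rfloor)}$, then $\mathsf{Det}_K(G,T)=\tilde\Theta(G)$. If $\gamma<\gamma_L$ and $K\ge3L+2$, then $\mathsf{Det}_K(G,T)=\Theta(G\log T)$ for all $G\le T^\gamma$, with constants depending on $K$ and $\gamma$. For every $K$, we have $\mathsf{Det}_K(T,T)=\tilde\Omega(T^{1-1/K})$.*

### 3.1 From Regret to Gradients

Fix $d\le K-1$ and a matrix $U\in\mathbb R^{d\times K}$ whose rows are orthonormal and orthogonal to the all-ones vector $\mathbf 1$. Write $u_t=Up_t$. Call a differentiable convex function $F:\mathbb R^d\to\mathbb R$ *$A$-admissible* if

- $|F(0)|\le A$ and $\|\nabla F\|\le A$ everywhere;
- $\nabla F$ is $AG$-Lipschitz;
- $F$ has a minimizer of norm at most $1/(2K)$.

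**Lemma 1.** *Fix a deterministic forecaster. Suppose that in each round $t$, before choosing $y_t$, the adversary draws an $A$-admissible function $F_t$. Suppose that for $t\ge2$ its conditional mean given the first $t-1$ rounds is $F_{t-1}$. Then the outcomes can be drawn so that*
$$4A\cdot\mathbb E\sup_{\ell\in\mathcal L_G}\mathrm{Reg}_\ell\ \ge\ \frac1{2K}\sum_{t=1}^T\mathbb E\|\nabla F_t(u_t)\|-\sum_{t=1}^T\mathbb E\big[\min F_t-\min F_T\big].$$

*Proof.* For admissible $F$, consider the usual loss (Gneiting and Raftery, 2007)
$$\ell_F(p,y)=-F(Up)-\langle\nabla F(Up),U(y-p)\rangle .$$
It is proper by convexity, and $|\ell_F|\le4A$. With $u=Up$ and $u'=Up'$,
$$\ell_F(p,y)-\ell_F(p',y)=\langle\nabla F(u')-\nabla F(u),Uy-u'\rangle+\big[F(u')-F(u)-\langle\nabla F(u),u'-u\rangle\big].$$
This is at most $3AG\|p-p'\|$ in absolute value, so $\ell_F/(4A)\in\mathcal L_G$.

Let $o_t$ be the minimizer of $F_t$ of least norm. Let $\nu_t$ be the unit vector in the direction of $\nabla F_t(u_t)$, or zero if this gradient vanishes. Draw $y_t$ from
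$$\mathbf 1/K+U^\top\big(o_t-\nu_t/(2K)\big)\in\Delta_K .$$
The loss $\ell_F$ is linear in $F$, and bounded gradients allow differentiation under the expectation. The martingale property and convexity therefore give
$$\mathbb E\,\ell_{F_T}(p_t,y_t)=\mathbb E\,\ell_{F_t}(p_t,y_t)\ge\mathbb E\Big[-F_t(o_t)+\tfrac1{2K}\|\nabla F_t(u_t)\|\Big].$$
The best fixed forecast has total loss $-TF_T(U\beta_T)\le-T\min F_T$. Summing over $t$ finishes the proof. ∎

The proof uses determinism only in that the adversary knows $p_t$. Our lower bounds therefore also hold for randomized forecasters when the outcome may depend on the realized forecast.

### 3.2 The Hard Instance

Theorem 1 follows from the next proposition by choosing parameters (Appendix B).

**Proposition 1.** *Let $L\ge0$ and $d_1,\dots,d_L\in\{1,2,3\}$ satisfy $\sum_{i\le L}d_i\le K-2$. Let $M_1,\dots,M_L,N\ge1$ and $R\ge2$ be integers, with $R=2$ unless $L=0$ or $d_1=3$. Define*
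$$B_i=\begin{cases}M_i&\text{if }d_i=3,\\ M_i\log(eM_i)&\text{if }d_i=2,\\ M_i^2&\text{if }d_i=1,\end{cases}$$
*and suppose that $N\ge B_i$ for all $i\le L$. Then*
$$\mathsf{Det}_K\Big(\sqrt N\prod_{i\le L}B_i,\ RN\prod_{i\le L}M_i\Big)=\Omega\Big(\sqrt N\prod_{i\le L}M_i\cdot\log R\Big).$$

The proof is in Appendix A. We describe the idea for $L=1$ and a target gradient size $r$.

**Step 1:** In one dimension, add a linear term to a convex function and let its slope perform a random walk with steps of size $r$. The forecaster cannot anticipate the next step, so she sees a gradient of order $r$. The slope stays bounded for about $r^{-2}$ rounds.

**Step 2:** To restart this game, add $d_1$ outer coordinates with their own random linear term. Whenever the outer minimizer reaches a new site, plant an independent one-dimensional game in a small ball around it. A forecast outside the ball has a large outer gradient, and a forecast inside it faces the new game. Convexity and the last sum in Lemma 1 force a curvature of $G\approx r^{-3}$ in the inner coordinate.

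**Step 3:** Count the sites. In $r^{-2}$ steps, a walk on the line visits about $r^{-1}$ sites. This gives $T\approx r^{-3}$ and regret $rT\approx(GT)^{1/3}$. A walk in the plane visits almost $r^{-2}$ sites, which gives $T\approx r^{-4}$ and regret $rT\approx G$, up to a logarithm. In three dimensions transience removes this logarithm, and shrinking the steps over time gains the factor $\log R$.

## 4 Improved Bounds for Two and Three Outcomes

In this section $K\in\{2,3\}$, and $\bar p$ denotes the first $K-1$ coordinates of $p$. For $\ell\in\mathcal L_G$, put
$$f(\bar p)=-\ell(p,p),\qquad g_i(p)=\ell(p,e_K)-\ell(p,e_i)\quad(i<K).$$
Then $-\ell(p,q)=f(\bar p)+\langle g(p),\bar q-\bar p\rangle$. By properness and continuity, $f$ is convex with gradient $g$. Moreover, $|g_i|\le2$, and $g$ is $5G$-Lipschitz as a function of $\bar p$.

### 4.1 Algorithm

We start with the fixed point fact behind defensive forecasting. It holds for every $K$.

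**Lemma 2** (Levin, 1976). *Let $V_1,\dots,V_K$ be continuous on $\Delta_K$, with $\sum_j\mu_jV_j(\mu)\le a$ for all $\mu$. Then some $\mu\in\Delta_K$ satisfies $\max_jV_j(\mu)\le a$.*

*Proof.* Every $\mu$ lies in the closed set $\{V_j\le a\}$ for some $j$ in its support. By the Knaster–Kuratowski–Mazurkiewicz lemma, these $K$ sets have a common point. ∎

**Remark 1.** For one known continuous proper loss and a random forecast $P$, apply Lemma 2 to $V_j(\mu)=\ell(\mu,e_j)-\mathbb E\,\ell(P,e_j)$ with $a=0$. This gives a deterministic forecast that is at least as good for every outcome. Hence the $O(\sqrt{KT})$ algorithm of Luo et al. (2024) can be derandomized for each loss separately.

A *test* is a pair $(i,v)$ with $i<K$ and $v:\Delta_K\to\mathbb R$. A *test measure* is a measure of mass at most $1/2$ on a measurable, uniformly bounded family of tests, such that at each point $p$ almost every $v$ is continuous.

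> **Algorithm 1: Anchored defensive forecasting**
>
> Forecast arbitrarily in round 1. Split the other rounds into epochs ending at times $\dots,\lceil T/4\rceil,\lceil T/2\rceil,T$. An epoch of $n$ rounds is then preceded by $m\in[n,2n]$ rounds. In such an epoch:
>
> 1. Set the anchor $b=(1-n^{-1/2})\beta_m+n^{-1/2}\mathbf 1/K$.
> 2. Choose a test measure. Add mass $1/2$, spread uniformly over the constant tests $(i,\pm n^{-1/2})$, and call the result $\pi$.
> 3. In each round, forecast $p_t=(n\mu_t+mb)/(n+m)$. Choose $\mu_t\in\Delta_K$ so that, whatever $y_t$ is, the potential
> $$V=\int\exp\Big(\sum_{s}\big[v(p_s)z_{s,i}-v(p_s)^2\big]\Big)\,d\pi(i,v),\qquad z_s=\bar\mu_s-\bar y_s,$$
> does not increase. The sum runs over the rounds of the epoch so far.

**Lemma 3.** *Algorithm 1 is well defined, and $V\le1$ at the end of each epoch. For every $\ell\in\mathcal L_G$, the regret increases during an epoch by at most*
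$$\sum_t\Big[\langle g(p_t)-g(b),z_t\rangle-X(p_t)\Big]+O(\sqrt n),\qquad X(p):=\ell(p,b)-\ell(b,b)\in[0,2]. \tag{2}$$

*Proof.* Let $V_j(\mu)$ be the next value of the potential if $\mu_t=\mu$ and $y_t=e_j$. It is continuous by dominated convergence. By Hoeffding's lemma, $\mathbb E_{y\sim\mu}e^{v(\mu_i-y_i)}\le e^{v^2}$ for every real $v$. So $\sum_j\mu_jV_j(\mu)$ is at most the current potential, and Lemma 2 provides $\mu_t$. The potential starts at most $1$, hence ends at most $1$. The constant tests then give $\|\sum_tz_t\|_1=O(\sqrt n)$.

Let $\beta=\beta_{m+n}$. The increase in regret is
$$\sum_t\big[\ell(p_t,y_t)-\ell(\beta,y_t)\big]+m\big[\ell(\beta_m,\beta_m)-\ell(\beta,\beta_m)\big].$$
We have $\ell(\beta_m,\beta_m)\le\ell(b,\beta_m)$ and $\|b-\beta_m\|_1\le2/\sqrt n$. So the last term is at most $m[\ell(b,b)-\ell(\beta,b)]+8\sqrt n$. With $a=m/n\ge1$, the increase is therefore at most
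$$\sum_t\big[\ell(p_t,y_t+ab)-\ell(\beta,y_t+ab)-aX(p_t)\big]+8\sqrt n.$$
Now $y_t+ab=(1+a)p_t+(y_t-\mu_t)$ and $\ell(p_t,p_t)\le\ell(\beta,p_t)$. Hence each summand is at most $\langle g(p_t)-g(\beta),z_t\rangle-X(p_t)$. Replacing $g(\beta)$ by $g(b)$ costs at most $4\|\sum_tz_t\|_1=O(\sqrt n)$. ∎

The negative term in (2) is the purpose of the anchor. It means that a loss has to be resolved finely only where the forecast is nearly optimal against $b$.

### 4.2 Two Outcomes

With two outcomes, the dependence on $G$ drops from linear to logarithmic at $G=\sqrt T$.

**Theorem 2.**
$$\mathsf{Det}_2(G,T)=\begin{cases}\Theta\big(G\log(2+T/G^2)\big)&\text{if }G\le\sqrt T,\\[2pt] \Theta\big(\min\{T,\sqrt{T\log(2+G^2/T)}\}\big)&\text{if }G\ge\sqrt T.\end{cases}$$

The proof is in Appendix C. The upper bound uses threshold tests. Because of the negative term, the relevant thresholds lie within about $n^{-1/2}$ of the anchor, where a $G$-Lipschitz loss distinguishes about $G/\sqrt n$ of them. The lower bound runs a noisy binary search over that many locations.

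### 4.3 Three Outcomes

**Theorem 3.** *For $\sqrt T\le G\le T$,*
$$c\,(GT)^{1/3}\le\mathsf{Det}_3(G,T)\le C\,(GT)^{1/3}\log^{8/3}T.$$

The lower bound is Theorem 1(c) with $L=0$. The upper bound is proved in Appendix D, along the following lines.

On the region $\{X\le h\}$, the possible maps $g$ have sup-norm entropy $\tilde O(\delta^{-2}\sqrt{hG})$ at scale $\delta$. Suppose $n_h$ rounds have $X(p_t)\approx h$. By chaining, they contribute about
$$(hG)^{1/4}\sqrt{n_h}-hn_h\lesssim\sqrt{G/h}$$
to (2). We use this for $h\ge h_0$ and pay an extra $h_0n$ for the remaining rounds. Balancing $h_0n$ against $\sqrt{G/h_0}$ gives $(Gn)^{1/3}$.

## 5 Conclusion and Future Directions

A forecaster can keep regret $O(\sqrt{KT})$ without knowing the loss, or without randomness. We have shown that giving up both has a polynomial cost once there are three outcomes. With four or more, nothing deterministic substantially improves on empirical frequencies over a wide range of $G$.

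Several questions remain. We do not have matching upper bounds for $K\ge4$ and $G>T^{1-1/(2\lfloor K/2\rfloor)}$, or for $K=3$ and $G>T$. In particular, is the lower bound $T^{1-1/K}$ tight, up to logarithmic factors, for every polynomial $G\ge T$? Our three-outcome forecaster uses exponentially many tests, so an efficient version would be of interest. Finally, we have not optimized the dependence of the constants on $K$.

## A Proof of Proposition 1

Set $G=\sqrt N\prod_{i\le L}B_i$, $d_{L+1}=1$, $M_{L+1}=N$, and $d=\sum_{i\le L+1}d_i\le K-1$. We choose three small constants $\varepsilon,\kappa,\tau$, in this order, depending only on $K$.

### Step 1: The tree of random walks

Let $I_1=\{M_1+1,\dots,RM_1\}$, and let $I_i=\{M_i+1,\dots,2M_i\}$ for $2\le i\le L+1$. A node at level $i\in\{1,\dots,L+1\}$ is a tuple $v\in I_1\times\dots\times I_{i-1}$. The root $\varnothing$ is at level 1. If $i\le L$, the children of $v$ are $vk$ for $k\in I_i$.

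The rounds of the game are the tuples in $I_1\times\dots\times I_{L+1}$, in lexicographic order. Their number $T$ is at most $RN\prod_{i\le L}M_i$, so by monotonicity it suffices to bound $\mathsf{Det}_K(G,T)$.

Define scales for the levels and the nodes by
$$\rho_i=\frac{\kappa}{\sqrt{B_i}},\qquad \Lambda_1^2=\frac{\tau}{\sqrt N},\qquad\Lambda_{i+1}=\rho_i\Lambda_i,\qquad\lambda_\varnothing=\Lambda_1,\qquad\lambda_{vk}=\rho_i\lambda_v\frac{M_i}{k},$$
where $v$ is at level $i\le L$. Every node at level $i$ has $\lambda_v\le\Lambda_i$.

Each node $v$ at level $i\le L+1$ has Gaussian steps
$$\xi^v_k\sim\mathcal N\big(0,(\sigma^v_k)^2\,\mathrm{Id}_{d_i}\big),\qquad\sigma^v_k=\varepsilon^2\lambda_v\sqrt{M_i}/k,\qquad k\in I_i.$$
All steps of all nodes are independent. The walk of $v$ starts at $\theta^v_{M_i}=0$. It moves to $\theta^v_k=\theta^v_{k-1}+\xi^v_k$ if both points $\theta^v_{k-1}\pm\xi^v_k$ have norm at most $\varepsilon\lambda_v$, and otherwise stays put. Its increments are conditionally symmetric, and $\|\theta^v_k\|\le\varepsilon\lambda_v$ always.

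This walk agrees with the free walk $W_k=\sum_{j\le k}\xi^v_j$ whenever $\max_k\|W_k\|\le\varepsilon\lambda_v/3$. Since $\sum_k(\sigma_k^v)^2\le\varepsilon^4\lambda_v^2$, Doob's inequality gives, for $\varepsilon\le1/11$,
$$\Pr(\theta^v\ne W)\le27\varepsilon^2\le1/4. \tag{3}$$

Call the child $vk$ *fresh* if $\|\theta^v_k-\theta^v_j\|>4\lambda_{vj}$ for all $j<k$ in $I_i$. As $\lambda_{vk}$ decreases in $k$, the closed balls with center $\theta_k^v$ and radius $2\lambda_{vk}$ are disjoint over the fresh children. For $\kappa\le1/4$, they lie inside the ball of radius $\lambda_v$ around the origin.

We claim that each child is fresh with probability at least $1/2$. For $j<k$, each coordinate of $W_k-W_j$ has variance at least $\varepsilon^4\lambda_v^2M_i(k-j)/(4jk)$. A centered Gaussian in $\mathbb R^{d_i}$ with covariance $s^2\mathrm{Id}$ has norm at most $r$ with probability at most $(r/s)^{d_i}$. Hence
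$$\sum_{j<k}\Pr\big(\|W_k-W_j\|\le4\lambda_{vj}\big)\le\Big(\frac{8\kappa}{\varepsilon^2}\Big)^{d_i}\Big(\frac{M_i}{B_i}\Big)^{d_i/2}\sum_{j<k}\Big(\frac1j+\frac1{k-j}\Big)^{d_i/2}.$$
The last sum is $O(1)$ if $d_i=3$. Otherwise $k\le2M_i$, and the sum is $O(\log(eM_i))$ if $d_i=2$ and $O(\sqrt{M_i})$ if $d_i=1$. By the definition of $B_i$, the right side is at most $1/4$ once $\kappa/\varepsilon^2$ is small enough. With (3), this proves the claim.

### Step 2: The martingale of convex functions

In each dimension, fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $\|x\|\le1$ and to $0$ on $\|x\|\ge2$. Also fix $\varphi(x)=\phi(\|x\|)$, where $\phi(0)=\phi'(0)=0$ and $\phi''$ is a smooth $[0,1]$-valued function equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Then $\varphi$ is smooth, convex and coercive. It equals $\|x\|^2/2$ for $\|x\|\le2$, and it satisfies $\|\nabla\varphi\|\le3$ and $\|\nabla^2\varphi\|\le1$.

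Step $k$ of node $v$ is *revealed* in the first round whose tuple begins with $(v,k)$. Fix a round $t$, and let $\theta^v$ be the position of the walk of $v$ after its revealed steps. For $x=(x_1,\dots,x_{L+1})$ with $x_i\in\mathbb R^{d_i}$ and $v$ at level $i$, define
$$h_v(x_i,\dots,x_{L+1})=-\langle\theta^v,x_i\rangle\,\chi\Big(\frac{x_i}{\lambda_v}\Big)+\sum_{\substack{k\text{ revealed}\\ vk\text{ fresh}}}\chi\Big(\frac{x_i-\theta^v_k}{\lambda_{vk}}\Big)\,h_{vk}(x_{i+1},\dots,x_{L+1}).$$
The sum is absent at level $L+1$. For $u=(u^1,\dots,u^{L+1})\in\mathbb R^d$, set
$$f_t(x)=\sum_{i=1}^{L+1}\Lambda_i^2\,\varphi(x_i/\Lambda_i)+h_\varnothing(x),\qquad F_t(u)=f_t\big(u^1/\Lambda_1,\dots,u^{L+1}/\Lambda_{L+1}\big).$$

*Martingale property.* Reveal the steps of a round one at a time, in increasing order of level. A node with no revealed step has $h_v=0$. So revealing step $k$ of $v$ changes $f_t$ by $-\langle\theta^v_k-\theta^v_{k-1},x_i\rangle\chi(x_i/\lambda_v)$, multiplied by cutoffs and freshness indicators that are already known. This change has conditional mean zero.

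*Derivative bounds.* We have
$$|h_v|\le C\varepsilon\lambda_v^2,\qquad\|\nabla h_v\|\le C\varepsilon\lambda_v,\qquad\|\nabla^2h_v\|\le C\varepsilon, \tag{4}$$
with $C$ independent of $\varepsilon,\kappa,\tau$. For the first term of $h_v$, this follows from $\|\theta^v\|\le\varepsilon\lambda_v$. The other terms have disjoint supports, and the $j$-th derivative of the cutoff of child $vk$ is $O(\lambda_{vk}^{-j})$. So (4) follows from the product rule, by induction from level $L+1$ to the root. We now fix $\varepsilon\le1/11$ with $C\varepsilon\le1/2$.

*Convexity.* Let $Q=\{x:\|x_i\|\le2\Lambda_i\text{ for all }i\}$. On $Q$, (4) gives $\nabla^2f_t\succeq\frac12\mathrm{Id}$.

For $x\notin Q$, let $j$ be the first index with $\|x_j\|>2\Lambda_j$. Near $x$, every $h_v$ at level $j$ vanishes, so $h_\varnothing$ depends only on $x_1,\dots,x_{j-1}$. The Hessian of $f_t$ then splits into two blocks. The block of these variables is at least $\frac12\mathrm{Id}$, and the other is positive semidefinite. Thus $f_t$ is convex.

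At such a point we also have $\nabla_{x_j}f_t(x)\ne0$. Since $f_t$ is coercive, it has a minimizer, which must lie in $Q$. Strong convexity on $Q$ now yields
$$f_t(x)-\min f_t\le\|\nabla f_t(x)\|^2\qquad(x\in Q). \tag{5}$$

*Admissibility.* With $x_1,\dots,x_{i-1}$ fixed, $h_\varnothing$ is a constant plus $\alpha h_v$, for some $\alpha\in[0,1]$ and one node $v$ at level $i$. So $\|\nabla_{x_i}f_t\|\le4\Lambda_i$, which gives $\|\nabla F_t\|\le4K$. Also,
$$\|\nabla^2F_t\|\le2\Lambda_{L+1}^{-2}=2\kappa^{-2L}\tau^{-1}G.$$
If $\tau\le1/(4K^2)$, then $|F_t(0)|\le1$, and the minimizer of $F_t$ has norm at most $\sum_i2\Lambda_i^2\le1/(2K)$. Thus $F_t$ is $A$-admissible with $A=\max\{4K,2\kappa^{-2L}/\tau\}$.

### Step 3: The gradient is large

Fix a round $t=(k_1,\dots,k_{L+1})$. Write $v_i=(k_1,\dots,k_{i-1})$, $c_i=\theta^{v_i}_{k_i}$, and $w_t=M_1/k_1$. We show that
$$\mathbb E\|\nabla F_t(u_t)\|\ge c_*\,w_t/\sqrt N, \tag{6}$$
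where $c_*>0$ does not depend on $\tau$.

Let $x$ be the point with blocks $x_i=u_t^i/\Lambda_i$. It is determined by the earlier rounds. Let $\mathcal G$ be the event that $v_2,\dots,v_{L+1}$ are all fresh. The walks are independent, so $\Pr(\mathcal G)\ge2^{-L}$. On $\mathcal G$ we distinguish two cases.

*Case 1: $\|x_i-c_i\|>\lambda_{v_{i+1}}$ for some $i\le L$.* Take the first such $i$. At each earlier level, the cutoff of the current child equals $1$ and those of the other fresh children vanish. Hence, as a function of its $i$-th block alone, $f_t$ equals $\frac12\|\cdot-c_i\|^2$ plus a constant on the ball of radius $\lambda_{v_{i+1}}$ around $c_i$. Convexity along the ray from $c_i$ to $x_i$ gives $\|\nabla_{x_i}f_t(x)\|\ge\lambda_{v_{i+1}}$. Therefore
$$\|\nabla F_t(u_t)\|\ge\lambda_{v_{i+1}}/\Lambda_i\ge2^{-L}\rho_iw_t\ge2^{-L}\kappa\,w_t/\sqrt N .$$

*Case 2: there is no such $i$.* Put $v=v_{L+1}$, $k=k_{L+1}$, and $\delta=\theta^v_k-\theta^v_{k-1}$. If $|x_{L+1}|\le\lambda_v$, the last partial derivative of $f_t$ at $x$ is $x_{L+1}-\theta^v_{k-1}-\delta$. Given the earlier rounds, the other steps of this round, and $|\delta|$, the sign of $\delta$ is uniform. So the conditional mean of the absolute derivative is at least $|\delta|$. If $|x_{L+1}|>\lambda_v$, convexity makes the absolute derivative at least $(1-\varepsilon)\lambda_v\ge|\delta|$.

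Neither $\mathcal G$ nor the case distinction depends on the sign of $\delta$. Thus
$$\mathbb E\|\nabla F_t(u_t)\|\ge\mathbb E\Big[\mathbb 1_{\mathcal G}\min\big\{2^{-L}\kappa w_t/\sqrt N,\ |\delta|/\Lambda_{L+1}\big\}\Big].$$
The increment $\delta$ is independent of $\mathcal G$. By (3),
$$\Pr(|\delta|\ge\sigma^v_k/2)\ge\Pr(|\mathcal N(0,1)|\ge1/2)-1/4\ge1/4.$$
Finally, $\sigma^v_k/\Lambda_{L+1}=\varepsilon^2N^{-1/2}\prod_{i\le L+1}(M_i/k_i)\ge2^{-L}\varepsilon^2w_t/\sqrt N$. This proves (6).

### Step 4: The minimum moves little

Let $x^*\in Q$ minimize $f_t$. By the martingale property and (5) applied to $f_T$,
$$\mathbb E[\min F_t-\min F_T]=\mathbb E[f_T(x^*)-\min f_T]\le\mathbb E\|\nabla(f_T-f_t)(x^*)\|^2 .$$
After round $t$, only the first term of $h_\varnothing$ and the summands with $k\ge k_1$ can change. Those summands have disjoint supports and, by (4), gradients of norm $O(\Lambda_1w_t)$. The change in the first term has gradient of norm $O(\|\theta^\varnothing_{RM_1}-\theta^\varnothing_{k_1}\|)$, and
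$$\mathbb E\|\theta^\varnothing_{RM_1}-\theta^\varnothing_{k_1}\|^2\le3\sum_{k>k_1}(\sigma_k^\varnothing)^2\le3\Lambda_1^2w_t.$$
Hence $\mathbb E[\min F_t-\min F_T]\le C_*\tau w_t/\sqrt N$, where $C_*$ does not depend on $\tau$.

Fix $\tau=\min\{1/(4K^2),\,c_*/(4KC_*)\}$. Lemma 1 and (6) give
$$\mathsf{Det}_K(G,T)\ge\frac{c}{\sqrt N}\sum_tw_t=c\sqrt N\prod_{i\le L}M_i\sum_{k=M_1+1}^{RM_1}\frac1k\ge\frac c2\sqrt N\prod_{i\le L}M_i\cdot\log R.\qquad∎$$

## B Proof of Theorem 1

For (a), apply Proposition 1 with
$$d_i=3,\qquad M_i=N=\lfloor G^{2/(2L+1)}\rfloor,\qquad R=\lfloor T/G^{1/\gamma_L}\rfloor\ge2.$$
Then $cG\le N^{L+1/2}\le G$ and $RN^{L+1}\le T$, so the claim follows by monotonicity.

For (b) and (c), let $x\ge1$ and $1\le z\le\sqrt x$ be real, with $z=1$ in case (b). Take $R=2$, $N=\lceil4x\rceil$, and $L$ levels with $d_i=2$ and $M_i=\lceil x/\log(ex)\rceil$. These levels have $B_i\le4x$. In case (c), add one more level with $d_i=1$ and $M_i=\lceil z\rceil$, so that $B_i\le4z^2\le N$. Proposition 1 and rescaling of the loss give a constant $C\ge1$ such that
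$$\mathsf{Det}_K\big(x^{L+1/2}z^2,\,T\big)=\Omega\Big(\frac{x^{L+1/2}z}{\log^L(ex)}\Big)\qquad\text{whenever }T\ge Cx^{L+1}z. \tag{7}$$

If $T<C$, the claimed bounds are $O(1)$ and follow from (a) with $L=0$ and $G=1$. Otherwise put $T'=T/C\ge1$.

For (b), apply (7) with $x^{L+1/2}=\min\{G,T'^{\gamma_L}\}=\Omega(G)$.

For (c), put $G'=\min\{G,T'\}=\Omega(G)$, and solve $x^{L+1/2}z^2=G'$ and $x^{L+1}z=T'$. This gives $x=(T'^2/G')^{2/K}$. The inequalities $T'^{\gamma_L}\le G'\le T'$ are equivalent to $1\le z\le\sqrt x$. The numerator in (7) equals $T'/\sqrt x=G'^{1/K}T'^{1-2/K}$.

In both cases $x\le T$, so $\log(ex)=O(\log T)$. ∎

## C Proof of Theorem 2

### Upper bound

Identify a forecast with its first coordinate, and consider an epoch of length $n$. Put
$$\lambda=\log(e+G/\sqrt n),\qquad\eta_0=\sqrt{\lambda/n},\qquad\eta_\theta=\max\{\eta_0,|\theta-b|\}\quad(\theta\in[0,1]).$$
Let $H_\theta(p)=\mathbb 1\{b<\theta<p\}-\mathbb 1\{p<\theta<b\}$. We use the tests $\eta_\theta H_\theta$ with density $\eta_0/(8\eta_\theta^2)$. The total mass is at most $1/2$, and $H_\theta$ is continuous at $p$ unless $\theta=p$. So this is a test measure, and Lemma 3 gives
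$$\int_0^1\frac{e^{Z_\theta}}{\eta_\theta^2}\,d\theta\le\frac8{\eta_0},\qquad Z_\theta:=\sum_t\big[\eta_\theta H_\theta(p_t)z_t-\eta_\theta^2H_\theta(p_t)^2\big]. \tag{8}$$

For $\ell\in\mathcal L_G$, the function $g$ is nondecreasing and Lipschitz. Its derivative $w$ satisfies $0\le w\le5G$ and $\int w\le4$. Moreover,
$$g(p)-g(b)=\int w(\theta)H_\theta(p)\,d\theta,\qquad X(p)=\int w(\theta)\,|\theta-b|\,H_\theta(p)^2\,d\theta.$$
Since $\eta_\theta-|\theta-b|\le\eta_0$, the sum in (2) is at most $4\eta_0n+\int w(\theta)Z_\theta/\eta_\theta\,d\theta$.

Apply the inequality $Z\le\log a+e^Z/a$ with $a=e+G\eta_\theta$. The function $\log(e+G\eta)/\eta$ decreases in $\eta$. So by (8), the sum in (2) is at most
$$4\eta_0n+\frac{4\log(e+G\eta_0)}{\eta_0}+5\int_0^1\frac{e^{Z_\theta}}{\eta_\theta^2}\,d\theta=O(\sqrt{n\lambda}),$$
where we used $\log(e+G\eta_0)\le2\lambda$.

The quantity $n\lambda$ increases with $n$. Counting epochs backwards from $j=0$, epoch $j$ has $n\le2^{-j}T$. The total regret is thus at most
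$$2+C\sum_{j\ge0}\sqrt{2^{-j}T\big(j+\log(e+G/\sqrt T)\big)}=O\Big(\sqrt{T\log(2+G^2/T)}\Big).$$
With the trivial bound $2T$, this settles the case $G\ge\sqrt T$.

If $G\le\sqrt T$, run this forecaster with horizon $\lceil G^2\rceil$, at cost $O(G)$, and then switch to FTL. By (1), the remaining rounds cost at most $2G\log(T/G^2)$.

### Lower bound

Apply Theorem 1(a) with $L=0$ and Lipschitz constant $\min\{G,\sqrt{T/2}\}$. This proves the claim for $G\le\sqrt T$, and gives $\Omega(\sqrt T)$ for all larger $G$. We may therefore assume that $T$ and $J=\lfloor G/(2\sqrt T)\rfloor$ both exceed a large constant.

For $j=1,\dots,J$, define a convex function $\psi_j$ on $\mathbb R$ by
$$\psi_j(2j/G)=0,\qquad\psi_j'(u)=\max\{-1,\min\{1,Gu-2j\}\}.$$
At each $u$, at most one index has $|\psi_j'(u)|<1$. Every mixture of the $\psi_j$ has a minimizer in $[0,T^{-1/2}]$ and minimum value in $[0,T^{-1/2}]$, and is $1$-admissible.

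Let $\eta=\min\{1/2,\sqrt{\log(J/4)/(4T)}\}$, and let $\omega_0$ be uniform on $\{1,\dots,J\}$. In round $t$, put $s_j=\psi_j'(u_t)$ and $\bar s=\sum_j\omega_{t-1}(j)s_j$. Draw an independent uniform sign $\epsilon_t$, and set
$$\omega_t(j)=\omega_{t-1}(j)\big(1+\eta\epsilon_t(s_j-\bar s)\big),\qquad F_t=\sum_j\omega_t(j)\psi_j.$$
Each $\omega_t$ is a probability vector, and $(F_t)$ is a martingale.

Let $v$ be the variance of $s_j$ under $\omega_{t-1}$. Then $F_t'(u_t)=\bar s+\eta\epsilon_tv$, so
$$\mathbb E_{\epsilon_t}|F_t'(u_t)|=\max\{|\bar s|,\eta v\}\ge\frac\eta2(\bar s^2+v)\ge\frac\eta2\Big(1-\max_j\omega_{t-1}(j)\Big).$$
Also, $\mathbb E\sum_j\omega_t(j)^2\le(1+4\eta^2)^t/J\le1/4$, which implies $\mathbb E\max_j\omega_t(j)\le1/2$. Lemma 1 now gives
$$4\,\mathsf{Det}_2(G,T)\ge\eta T/16-\sqrt T.$$
For large $T$ and $J$ we have $\eta\sqrt T\ge32$, so the right side is at least $\eta T/32$. This is the claimed bound. ∎

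## D Proof of Theorem 3

It remains to prove the upper bound. Put $S=48G$. Let $\Gamma_h$ be the set of maps
$$\Phi(x)=\operatorname*{argmax}_{s\in W}\ \langle s,x\rangle-\psi(s),\qquad x\in[-1,1]^2,$$
where $W\subseteq[-2,2]^2$ is nonempty, compact and convex, and $\psi:W\to[0,h]$ is continuous and $(1/S)$-strongly convex. These maps are continuous, by strong convexity. The class $\Gamma_h$ grows with $h$ and contains all constant maps into $[-2,2]^2$.

**Lemma D.1.** *Let $1/S\le h\le4$ and $0<\delta\le1$. For each $i\in\{1,2\}$, the class $\{\Phi_i:\Phi\in\Gamma_h\}$ has a sup-norm $2\delta$-cover by its own members, of log-size $O(\delta^{-2}\sqrt{hS}\log^2(S/\delta))$.*

*Proof.* By symmetry, take $i=2$. Let $I$ be the projection of $W$ on the second coordinate. For $\sigma\in I$ and $a\in[-1,1]$, define
$$M_\sigma(a)=\max\{sa-\psi(s,\sigma):(s,\sigma)\in W\}.$$
Put $\epsilon=\delta^2/(30S)$ and $k=\lceil\sqrt{h/\epsilon}\rceil=O(\sqrt{hS}/\delta)$.

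*Approximating one slice.* Fix $\sigma$. Let $s(a)$ be the maximizer, and let $\iota(a)=\psi(s(a),\sigma)\in[0,h]$. For $a,a'>0$, optimality at $a'$ gives
$$0\le M_\sigma(a)-\big[s(a')a-\iota(a')\big]\le\big(\iota(a')-\iota(a)\big)\big(1-a/a'\big). \tag{9}$$
In particular, $\iota$ is nondecreasing on $(0,1]$.

Group the points $a\in[\epsilon,1]$ by the pair $(\lfloor k\iota(a)/h\rfloor,\lfloor k\log(1/a)\rfloor)$. Both entries are monotone in $a$, so there are $O(k\log(1/\epsilon))$ groups. By (9), the supporting line at one point of a group approximates $M_\sigma$ on the whole group within $(h/k)(e^{1/k}-1)\le2\epsilon$. The interval $[-1,-\epsilon]$ is symmetric. On $[-\epsilon,\epsilon]$, the supporting line at $0$ has error at most $4\epsilon$.

Round the slopes and intercepts of these lines to multiples of $\epsilon$, and let $\tilde M_\sigma$ be their maximum. Then $\|\tilde M_\sigma-M_\sigma\|_\infty\le6\epsilon$. The function $\tilde M_\sigma$ belongs to a fixed family of log-size $O(k\log^2(1/\epsilon))$.

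*Recovering $\Phi_2$ from the slices.* If $I$ contains no point of $\delta\mathbb Z$, encode $\Phi_2$ by a grid point within $\delta$ of all of $I$. Otherwise, encode it by the set $I\cap\delta\mathbb Z$ and the functions $\tilde M_\sigma$ for $\sigma$ in this set. There are $O(1/\delta)$ grid points, so the number of codes is as claimed.

Given a code of the second kind and a point $x$, let $\tilde\sigma$ be the smallest maximizer of $\sigma x_2+\tilde M_\sigma(x_1)$ over $I\cap\delta\mathbb Z$. The function $Y(\sigma)=\sigma x_2+M_\sigma(x_1)$ is $(1/S)$-strongly concave on $I$, with maximizer $\Phi_2(x)$. If $\tilde\sigma\ge\Phi_2(x)+\delta$, then $\tilde\sigma-\delta$ is also a grid point of $I$, and
$$Y(\tilde\sigma-\delta)-Y(\tilde\sigma)\ge\frac{\delta^2}{2S}>12\epsilon.$$
This contradicts the choice of $\tilde\sigma$. The case $\tilde\sigma\le\Phi_2(x)-\delta$ is symmetric.

So the code determines $\Phi_2$ within $\delta$ at every point. One member of the class per code forms a $2\delta$-cover. ∎

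Consider an epoch of length $n$, and note that $n\le T\le G^2$. Put
$$\lambda=\log S,\qquad h_0=(\lambda^8S/n^2)^{1/3}\ge1/S.$$
We show that the regret increases by $O(h_0n)$ during the epoch. The increase is always at most $2n$, so we may assume $h_0<1$. Let $h_j=2^jh_0$ for $0\le j\le J$, where $J=O(\lambda)$ is the first index with $h_J\ge2$.

### Step 1: The tests

Let $\delta_k=2^{2-k}$ for $0\le k\le k_*$, where $k_*=O(\lambda)$ is the first index with $\delta_{k_*}\le1/n$. For each coordinate $i$ and each $j$, consider the class
$$\mathcal Z_{ij}=\{\Phi_i-\Phi_i':\Phi,\Phi'\in\Gamma_{h_j}\}.$$
By Lemma D.1, it has a $\delta_k$-cover by continuous functions, of log-size $O(\delta_k^{-2}\sqrt{h_jS}\lambda^2)$. Replace each element $\zeta'$ of this cover by $\operatorname{sign}(\zeta')(|\zeta'|-\delta_k)_+$, and call the result $\mathcal C_{ijk}$. For $k=0$, take $\mathcal C_{ij0}=\{0\}$. Each $\zeta\in\mathcal Z_{ij}$ then has an approximant $\zeta^k\in\mathcal C_{ijk}$ with
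$$\|\zeta^k-\zeta\|_\infty\le2\delta_k,\qquad\zeta^k=0\text{ wherever }\zeta=0. \tag{10}$$

Put $\eta_j=h_j/(288k_*)$. For coordinate $i$, the tests are the functions
$$p\mapsto\eta_j\delta_k^{-2}\,v(\bar p-\bar b),\qquad v\in\mathcal C_{ijk}-\mathcal C_{ij,k-1},\quad 0\le j\le J,\quad1\le k\le k_*.$$
Split mass $1/2$ equally among the triples $(i,j,k)$, and uniformly within each triple. This finite test measure does not depend on the loss.

Write $x_t=\bar p_t-\bar b$. Since $V\le1$, every such $v$ satisfies
$$\sum_tv(x_t)z_{t,i}\le\eta_j\delta_k^{-2}\sum_tv(x_t)^2+O\big(\sqrt{h_jS}\,\lambda^2/\eta_j\big). \tag{11}$$

### Step 2: Localizing the loss

Fix $\ell\in\mathcal L_G$. Let $P$ consist of $b$ and the forecasts of the epoch. All coordinates of these points are at least $1/(6\sqrt n)\ge8/S$. So for $p,q\in P$, the point $\bar r=\bar q-(g(q)-g(p))/S$ still corresponds to a distribution. Convexity and smoothness give
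$$f(\bar p)+\langle g(p),\bar r-\bar p\rangle\le f(\bar r)\le f(\bar q)+\langle g(q),\bar r-\bar q\rangle+\tfrac S2\|\bar r-\bar q\|^2.$$
Rearranging,
$$f(\bar q)\ge f(\bar p)+\langle g(p),\bar q-\bar p\rangle+\frac{\|g(q)-g(p)\|^2}{2S}. \tag{12}$$

Following the interpolation argument of Taylor et al. (2017), define
$$\psi(s)=\max_{q\in P}\Big[\langle s,\bar q-\bar b\rangle-f(\bar q)+f(\bar b)+\frac{\|s-g(q)\|^2}{2S}\Big].$$
This function is $(1/S)$-strongly convex, and the term $q=b$ shows that it is nonnegative. For $p\in P$, (12) shows that the maximum at $s=g(p)$ is attained by $q=p$. Hence $\psi(g(p))=X(p)$. The term $q=p$ also shows that
$$\langle s,\bar p-\bar b\rangle-\psi(s)\le f(\bar p)-f(\bar b)\quad\text{for all }s,$$
with equality at $s=g(p)$.

Let $\Phi^{(j)}\in\Gamma_{h_j}$ be defined by $\psi$ and the set $\{s\in[-2,2]^2:\psi(s)\le h_j\}$, which contains $g(b)$. By the preceding facts, $\Phi^{(j)}(x_t)=g(p_t)$ whenever $X(p_t)\le h_j$. With $\Phi^{(-1)}\equiv g(b)$, we obtain
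$$g(p_t)-g(b)=\sum_{j=0}^J\big(\Phi^{(j)}-\Phi^{(j-1)}\big)(x_t).$$
The $j$-th term is nonzero in at most $n_j$ rounds, where $n_0=n$ and $n_j=|\{t:X(p_t)>h_{j-1}\}|$ for $j\ge1$. Summing a geometric series for each round gives
$$\sum_{j\ge1}h_jn_j\le4\sum_tX(p_t). \tag{13}$$

### Step 3: Chaining

Fix $i$ and $j$, and let $\zeta=\Phi^{(j)}_i-\Phi^{(j-1)}_i\in\mathcal Z_{ij}$. Write
$$\zeta=\sum_{k=1}^{k_*}(\zeta^k-\zeta^{k-1})+(\zeta-\zeta^{k_*}).$$
By (10), the $k$-th difference is bounded by $6\delta_k$ and is nonzero in at most $n_j$ rounds. The remainder is bounded by $2/n$. Applying (11) to each difference gives
$$\sum_t\zeta(x_t)z_{t,i}\le36k_*\eta_jn_j+O\big(k_*\sqrt{h_jS}\,\lambda^2/\eta_j\big)+2=\frac{h_jn_j}8+O\big(\lambda^4\sqrt{S/h_j}\big).$$
Now sum over $i\in\{1,2\}$ and over $j$. By (13), the terms $h_jn_j/8$ with $j\ge1$ add up to at most $\sum_tX(p_t)$. The bound (2) is therefore at most
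$$\frac{h_0n}4+O\big(\lambda^4\sqrt{S/h_0}\big)+O(\sqrt n)=O\big(\lambda^{8/3}(Sn)^{1/3}\big)=O(h_0n).$$
The epoch lengths are at most $T,T/2,T/4,\dots$, and $\lambda=O(\log T)$. Summing over the epochs gives $\mathsf{Det}_3(G,T)=O((GT)^{1/3}\log^{8/3}T)$. ∎
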